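# Sharp Rates for Gaussian Support Vector Machines at Every Kernel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove upper and lower bounds on the worst-case excess classification risk of support vector machines (SVMs) with hinge loss and Gaussian kernel, under Tsybakov's noise condition and the geometric noise condition of Scovel and Steinwart. The bounds hold for every kernel width and for every regularization parameter on or below the curve used by these authors. They agree up to constants, apart from a remainder that is negligible at polynomial rates when Tsybakov's exponent is finite. For such exponents we characterize the parameter sequences in this region that attain the minimax rate. In particular, the width need not vary with the sample size: every fixed Gaussian kernel attains the minimax rate, with no logarithmic loss, if the regularization parameter is suitably small. We also find the exact rate of the tuning of Scovel and Steinwart and correct their statement on fixed widths.

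The proofs combine two-sided estimates for the resolution of balls in Gaussian spaces with a dual argument for the hinge loss based on reweighted leverage scores.

## 1 Introduction

An SVM with Gaussian kernel has two free parameters, the width $\sigma$ and the regularization parameter $\lambda$. Its known learning rates were found by optimizing upper bounds over these parameters. Such results do not tell us whether the recommended choice is dictated by the algorithm or by the proof. In this paper we settle that question by bounding the risk from both sides.

We first fix the problem. Let $X$ be the closed Euclidean unit ball of $\mathbb R^d$, let $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. The risk of $g:X\to\mathbb R$ is $\mathcal R_P(g):=P(\operatorname{sign}g(x)\ne y)$, where $\operatorname{sign}0:=1$. Its infimum $\mathcal R_P$ is the Bayes risk. Since $\mathcal R_P$ cannot be approached at a uniform rate over all $P$ [5], we assume a Tsybakov noise exponent $q$ [17] and a geometric noise exponent $\alpha$ [12]. The closest earlier results are the following.

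- Scovel and Steinwart ([12, Thm. 2.16], published as [16, Thm. 2.8]) obtained the rate $n^{-\gamma+\varepsilon}$ for all $\varepsilon>0$, where
$$\gamma:=\frac{\alpha}{2\alpha+1}\ \text{ if }\alpha\le\frac{q+2}{2q},\qquad \gamma:=\frac{2\alpha(q+1)}{2\alpha(q+2)+3q+4}\ \text{ otherwise.}\tag{1}$$
They use $\sigma_n=n^{\gamma/(\alpha d)}$ and $\lambda_n=\sigma_n^{-(\alpha+1)d}$.

- Steinwart and Christmann [14, Ch. 8] improved this to $n^{\varepsilon}\varepsilon_n$, where
$$\varepsilon_n:=n^{-\frac{\alpha(q+1)}{\alpha(q+2)+q+1}}.\tag{2}$$
Hamm and Steinwart [6] reduced $n^\varepsilon$ to a power of $\log n$ and treated data of low intrinsic dimension. Localized SVMs can be faster under additional assumptions [2]. All these results let $\sigma_n$ grow polynomially.

- For a fixed Gaussian kernel, Wu and Zhou [20] obtained logarithmic rates under smoothness assumptions, in line with the negative approximation results of [13]. In least squares regression, Lin and Reimherr [10] obtain optimal rates with a fixed Gaussian kernel and exponentially small $\lambda$, under conditions on the eigenfunctions of the kernel. The idea of trading width for very weak regularization is thus already present in their work.

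We show that the worst-case excess risk has the order
$$m_a^{-\alpha d}+\big(m_e^d/n\big)^{\frac{q+1}{q+2}},$$
where $m_a$ and $m_e$ are two explicit values of one *resolution function*. For small $\lambda$, both are essentially the solution $m$ of $m\log(1+m/\sigma^2)=\log(1/\lambda)$. Theorem 2.3 gives the precise statement, including a remainder term. For $q<\infty$ it follows that every width up to $\varepsilon_n^{-1/(\alpha d)}$ attains the minimax rate $\varepsilon_n$, and we determine the values of $\lambda$ for which this happens. Nothing is assumed about a density of $P_X$ or about eigenfunctions.

Our estimates for the Gaussian space use Fourier truncation and Taylor expansion, as do [9, 15, 18]. Combining them with Vapnik–Chervonenkis (VC) bounds would lose a logarithm, as in [11]; see [7] for recent work on that gap. We avoid the loss by constructing dual variables for the hinge loss from a ridge regression of the label noise. Their size is controlled by the reweighting of Cohen et al. [4]. Our lower bounds concern the classification risk itself, so they cannot be deduced from lower bounds for the hinge risk. They use the optimality of the SVM solution directly.

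Section 2 states the results. Section 3 treats the Gaussian space and Section 4 the stochastic tools. Sections 5 and 6 prove the upper and lower bounds, and Section 7 derives the consequences.

## 2 Definitions and Results

Let $\eta(x)=P(y=1\mid x)$, $h:=|2\eta-1|$ and $s:=\operatorname{sign}(2\eta-1)$. Let $X_1$, $X_{-1}$, $X_0$ be the sets where $2\eta-1$ is positive, negative and zero. For $x\in X_{\pm1}$ put $\tau_x:=d(x,X_0\cup X_{\mp1})$, with $d(x,\emptyset)=\infty$. On $X_0$ put $\tau_x:=0$. For $0\le q\le\infty$ and $0<\alpha<\infty$ we abbreviate
$$\beta:=\alpha d,\qquad\theta:=\frac{q+1}{q+2},\qquad m_n:=n^{\frac{\theta}{\beta+d\theta}},$$
with $\theta=1$ for $q=\infty$. Then $\varepsilon_n=m_n^{-\beta}=(m_n^d/n)^\theta$.

**Definition 2.1** The class $\mathcal P$ consists of all $P$ that have a version of $\eta$ with
$$P_X(h\le t)\le(C_0t)^q\qquad(0<t<1/C_0),\tag{3}$$
$$\int_X h(x)\,e^{-\tau_x^2/t}\,P_X(dx)\le C_0t^{\beta/2}\qquad(t>0).\tag{4}$$

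For $q=\infty$, condition (3) means $h\ge1/C_0$ almost surely. We use the standard form of Tsybakov's condition, as in [6, 14, 16]; the preprint [12] leaves $X_0$ out of the event in (3). We assume that $C_0\ge2$ exceeds a constant depending on $\alpha$ and $d$, so that $\mathcal P$ contains the examples of Section 6. The symbols $\preceq,\succeq,\sim$ and the letters $c,C$ refer to constants depending only on $d,q,\alpha,C_0$. In statements about given parameter sequences they may also depend on those sequences.

Let $H_\sigma$ be the reproducing kernel Hilbert space on $X$ of $k(x,x')=\exp(-\sigma^2|x-x'|^2)$. Following [12] we call $\sigma$ the width, although the length scale is $1/\sigma$. Let $l(y,t):=\max\{0,1-yt\}$, and let $\mathcal R_{l,T}$ be the empirical $l$-risk. The SVM returns $g_T=f+b$, where $(f,b)$ is a measurably chosen minimizer of
$$\lambda\|f\|^2_{H_\sigma}+\mathcal R_{l,T}(f+b).$$
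Here $b=0$ for the SVM *without offset* and $b\in\mathbb R$ for the SVM *with offset*. In the latter case we take $b=y_1$ if all labels agree. By comparison with $0$ and by [12, Lem. 5.6],
$$\|f\|\le\lambda^{-1/2},\qquad|b|\le1+\lambda^{-1/2}.\tag{5}$$
All results below hold for both variants. We write
$$W_n(\sigma,\lambda):=\sup_{P\in\mathcal P}\big(\mathbb E_{T\sim P^n}\mathcal R_P(g_T)-\mathcal R_P\big).$$

**Definition 2.2** Put $\bar\sigma:=\max\{1,\sigma\}$ and
$$\psi(m):=m\log\Big(1+\frac m{\sigma^2}\Big),\qquad r(L):=\max\{\bar\sigma,\psi^{-1}(L_+)\}\qquad(m\ge0,\ L\in\mathbb R).$$
The *resolution at level* $\varepsilon>0$ is
$$m(\varepsilon):=r\Big(\log\frac{\varepsilon}{\lambda\bar\sigma^d}\Big).$$
We set $m_a:=m(\bar\sigma^{-\beta})$ and $m_e:=m\big((\bar\sigma^d/n)^\theta\big)$. The pair $(\sigma,\lambda)$ is *admissible* if $\sigma>0$ and $0<\lambda\le\bar\sigma^{-(d+\beta)}$.

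Note that $\psi^{-1}(L)\sim\sigma\sqrt L$ for $L\le\sigma^2$ and $\psi^{-1}(L)\sim L/\log(eL/\sigma^2)$ for $L\ge\sigma^2$. The parameters of [12] lie on the boundary of the admissible region. Our main result covers all of this region.

**Theorem 2.3** *Let $0\le q\le\infty$ and $0<\alpha<\infty$. There are $c,C>0$ and $\kappa=\kappa(d,q)$ such that the following holds for all $n\ge3$ and all admissible $(\sigma,\lambda)$. Put*
$$\Phi:=\min\Big\{1,\ m_a^{-\beta}+\big(m_e^d/n\big)^\theta\Big\}.$$

*(i) For all $P\in\mathcal P$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$\mathcal R_P(g_T)-\mathcal R_P\le Cx\Big(\Phi+\frac{m_e^d(\log n)^\kappa}{n}\Big).$$

*(ii) $W_n(\sigma,\lambda)\ge c\,\Phi$.*

*In particular, $W_n(\sigma,\lambda)\sim\Phi$ whenever $q<\infty$ and $m_e^d\le n(\log n)^{-\kappa(q+2)}$.*

From this we can read off the optimal parameters.

**Theorem 2.4** *Let $q<\infty$. The minimax excess risk over $\mathcal P$ has order $\varepsilon_n$. An admissible sequence satisfies $W_n(\sigma_n,\lambda_n)\preceq\varepsilon_n$ if and only if $m(\varepsilon_n)\sim m_n$. In particular, for arbitrary widths $0<\sigma_n\le m_n$ and*
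$$\lambda_n:=\varepsilon_n\,\bar\sigma_n^{-d}\Big(1+\frac{m_n}{\sigma_n^2}\Big)^{-m_n},\tag{6}$$
*we have $\mathcal R_P(g_T)-\mathcal R_P\le Cx\varepsilon_n$ with probability at least $1-e^{-x}$, for all $P\in\mathcal P$ and $x\ge1$. The constant $C$ does not depend on the widths.*

**Example 2.5** Let $q<\infty$. The optimal admissible choices for some typical widths are as follows.

| Width | Minimax optimal if and only if |
|---|---|
| $\sigma$ fixed, or $\sigma_n=m_n^{u}$ with $0<u<\frac12$ | $\log(1/\lambda_n)\sim m_n\log n$ |
| $\sigma_n=m_n^{u}$ with $\frac12\le u<1$ | $\log(1/\lambda_n)\sim m_n^{2-2u}$ |
| $\sigma_n=m_n$ | $\lambda_n\sim m_n^{-(d+\beta)}$ |
| $\sigma_n/m_n$ unbounded | never |

Theorem 2.3 also gives the cost of other choices. A fixed width with $\lambda_n=n^{-u}$, $u>0$, has $W_n\sim(\log\log n/\log n)^\beta$. The width $m_n$ with $\lambda_n=n^{-u}$ and $u$ large has $W_n\sim\varepsilon_n(\log n)^{d\theta/2}$.

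The next result identifies the exact rate of the tuning in [12].

**Corollary 2.6** *Let $0\le q\le\infty$, let $\gamma$ be given by (1), and let $\sigma_n=n^{\gamma/\beta}$ and $\lambda_n=\sigma_n^{-(d+\beta)}$. Then for all $P\in\mathcal P$ and $x\ge 1$ the excess risk is at most $Cxn^{-\gamma}$ with probability at least $1-e^{-x}$. Moreover $W_n\sim n^{-\gamma}$, so this tuning is minimax optimal only for $q=0$.*

We say that $P$ has geometric noise exponent $\infty$ if (4) holds for every $\alpha$, with a constant depending on $\alpha$. For such $P$, [12, Thm. 2.16] and [16, Thm. 2.8] assert the rate $n^{-\theta+\varepsilon}$ for a fixed width and polynomially decreasing $\lambda_n$. The argument in [12] lets $\alpha$ grow without accounting for this constant, and the assertion needs the following correction.

**Theorem 2.7** *Let $\sigma>0$ be fixed.*

*(i) If $P$ satisfies (3) and has geometric noise exponent $\infty$, then for every $\varepsilon>0$ the choice $\lambda_n=\exp(-n^{\varepsilon/(2d)})$ has expected excess risk $O(n^{-\theta+\varepsilon})$.*

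*(ii) There is a noise-free $P$ with geometric noise exponent $\infty$ such that, for every sequence $\lambda_n\to0$ and all large $n$, the expected excess risk is at least $\exp(-C_\sigma\sqrt{\log(1/\lambda_n)})$. Hence no polynomially decreasing $\lambda_n$ gives a polynomial rate.*

**Remark 2.8** For $q=\infty$, and when $m_e^d$ is within a power of $\log n$ of $n$, the bounds of Theorem 2.3 match only up to logarithms. For $q=\infty$ and fixed $\sigma$, estimate (14) below gives the rate $(\log n/n)^{\alpha/(\alpha+1)}$ with $\log(1/\lambda)=\psi((n/\log n)^{1/(d+\beta)})$. We make no claim about inadmissible pairs.

## 3 The resolution of Gaussian kernels

In this section we show that a squared norm of about $\bar\sigma^de^{\psi(m)}$ is what it takes to resolve details of size $1/m$. We begin with some properties of $\psi$ and $r$.

The function $\psi$ is convex and increasing, with $\psi(0)=0$ and $\psi(\sigma)\le1\le\psi(2\bar\sigma)$. Thus $\psi^{-1}$ is concave and subadditive. For $A\ge1$ and $u\ge0$ we obtain
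$$\psi(Am)\le A^2\psi(m),\qquad r(AL)\le A\,r(L),\qquad r(L+u)\le r(L)+2\bar\sigma(1+u),\tag{7}$$
where the first inequality is immediate from the definition. Moreover,
$$\psi(r(L))\ge L,\qquad\text{and}\qquad\psi(r(L))\le1+L_+\ \text{ if }r(L)>1.\tag{8}$$
For admissible parameters we write
$$L_a:=\log\frac{\bar\sigma^{-\beta}}{\lambda\bar\sigma^d}\ge0,\qquad L_e:=\log\frac{(\bar\sigma^d/n)^\theta}{\lambda\bar\sigma^d},$$
so that $m_a=r(L_a)$ and $m_e=r(L_e)$. By (7), $m_a\le3\bar\sigma(1+L_a)$, and hence
$$\lambda\bar\sigma^d\le\lambda\bar\sigma^de^{L_a/2}=\bar\sigma^{-\beta}e^{-L_a/2}\preceq m_a^{-\beta}.\tag{9}$$
We shall also use the expansion (see [15])
$$k(x,x')=\sum_{\nu\in\mathbb N_0^d}e_\nu(x)e_\nu(x'),\qquad e_\nu(x):=\Big(\frac{(2\sigma^2)^{|\nu|}}{\nu!}\Big)^{1/2}x^\nu e^{-\sigma^2|x|^2}.\tag{10}$$

**Lemma 3.1** *There is $c_1\ge2$ with the following property. For all $\sigma>0$, $m\ge1$ and measurable $G:\mathbb R^d\to[-1,1]$ there is $f\in H_\sigma$ with $|f|\le1$ on $X$ and $\|f\|^2\le c_1\bar\sigma^de^{c_1\psi(m)}$, such that*
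$$|f(x)-G(x)|\le c_1(1+mt)^{-\beta-1}$$
*whenever $x\in X$, $0<t\le1$, and $G$ is constant on the open ball $B(x,t)$.*

**Proof:** Fix a Schwartz function $J\ge0$ with integral $1$ whose Fourier transform is supported in the unit ball. Put $F:=m^dJ(m\,\cdot)*(G\mathbf 1_{2X})$. Then $|F|\le1$, $\|F\|_{L_2}\preceq1$, and the Fourier transform $\mathcal FF$ vanishes for $|\omega|>m$. For $x,t$ as in the statement,
$$|F(x)-G(x)|\le2\int_{|y|\ge mt}J(y)\,dy\preceq(1+mt)^{-\beta-1}.$$

If $m\le\sigma^2$, take $f:=F|_X$. The Fourier description of the norm [19, Thm. 10.12] gives
$$\|f\|^2\preceq\sigma^d\int|\mathcal FF(\omega)|^2e^{|\omega|^2/(4\sigma^2)}d\omega\preceq\sigma^de^{m^2/(4\sigma^2)},$$
and $m^2/\sigma^2\le\psi(m)/\log2$.

Now let $m>\sigma^2$. By Fourier inversion, $F$ is entire with $|F(z)|\preceq m^{d/2}e^{m|z|}$. Hence $Q(z):=\exp(\sigma^2\sum_j z_j^2)F(z)$ is bounded by $e^{Cm}$ on the polydisc of radius $2$, and its Taylor coefficients satisfy $|Q_\nu|\le e^{Cm}2^{-|\nu|}$. Choose $K=C'm\ge m$ such that $\sum_{|\nu|>K}|Q_\nu|\le e^{-m}$. Then
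$$f_1(x):=e^{-\sigma^2|x|^2}\sum_{|\nu|\le K}Q_\nu x^\nu$$
is within $e^{-m}$ of $F$ on $X$. By (10),
$$\|f_1\|^2\le\sum_{|\nu|\le K}\frac{Q_\nu^2\,\nu!}{(2\sigma^2)^{|\nu|}}\preceq e^{2Cm}\Big(\frac K{\sigma^2}\Big)^K\le e^{C''\psi(m)},$$
because $\psi(m)\ge m\max\{\log2,\log(m/\sigma^2)\}$. Take $f:=f_1/(1+e^{-m})$. ∎

Write $\hat g$ for the function $g$ clipped to $[-1,1]$, and put $\mathcal E(g):=\int h\,|\hat g-s|\,dP_X$. This is the excess hinge risk of $\hat g$. A wrong sign forces $|\hat g-s|\ge1$, which gives Zhang's inequality [21]
$$\mathcal R_P(g)-\mathcal R_P\le\mathcal E(g).$$

**Corollary 3.2** *For $P\in\mathcal P$ and admissible $(\sigma,\lambda)$ there is $f_0\in H_\sigma$ with $|f_0|\le1$ and $\lambda\|f_0\|^2+\mathcal E(f_0)\preceq m_a^{-\beta}$.*

**Proof:** Let $m:=r(L_a/(2c_1))\ge m_a/(2c_1)$. If $m=1$, take $f_0=0$. Otherwise let $G=1$ where $d(\cdot,X_1)\le d(\cdot,X_{-1})$ and $G=-1$ elsewhere, and let $f_0$ be given by Lemma 3.1. The bound on $\lambda\|f_0\|^2$ follows from (8) and (9).

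For $x\in X_{\pm1}$ we have $G=s(x)$ on $B(x,\tau_x/2)$. By (4), $\int_{\tau_x\le t}h\,dP_X\le eC_0t^\beta$. Summing over dyadic ranges of $m\tau_x$ gives
$$\mathcal E(f_0)\le c_1\int h\,\big(1+m\min\{\tau_x/2,1\}\big)^{-\beta-1}dP_X\preceq m^{-\beta}.\qquad∎$$

This proof uses only the distance to the opposite class. Our upper bounds therefore also hold under the margin-noise condition of [14]. The next lemma is the counterpart of Lemma 3.1.

**Lemma 3.3** *There is $c_2=c_2(d)\ge1$ such that for all $\sigma>0$ and $m\ge1$ there is an orthogonal projection $\Pi$ in $H_\sigma$ of rank at most $c_2m^d$ with*
$$\sup_{x\in X}\|(I-\Pi)k(x,\cdot)\|^2\le c_2e^{-\psi(m)}.$$

**Proof:** Let $\omega$ have distribution $N(0,2\sigma^2I)$. The map $k(x,\cdot)\mapsto e^{i\langle\omega,x\rangle}$ embeds $H_\sigma$ isometrically into the complex $L_2$-space of this distribution, regarded as a real Hilbert space. It suffices to approximate these exponentials from a subspace of $L_2$ of dimension $\preceq m^d$, since that subspace can then be projected onto the image of $H_\sigma$.

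Let $K:=\lceil23m\rceil$. The Taylor polynomials $\sum_{j<K}(i\langle\omega,x\rangle)^j/j!$ lie in a space of dimension at most $K^d$, and their error is at most $|\langle\omega,x\rangle|^K/K!$. If $m>\sigma^2$, the mean squared error is at most
$$\frac{(4\sigma^2)^K}{K!}\le\Big(\frac{4e\sigma^2}K\Big)^K\le\Big(\frac{\sigma^2}{2m}\Big)^m\le e^{-\psi(m)}.$$
If $m\le\sigma^2$, multiply the polynomials by $\mathbf 1_{|\omega|\le3m}$. On this set the error is at most $(3em/K)^K\le e^{-m}$. Its complement has probability at most $2^{d/2}e^{-9m^2/(8\sigma^2)}$. Since here $\psi(m)\le m^2/\sigma^2\le m$, the assertion follows. ∎

## 4 Bounding the empirical hinge risk from below

The main result of this section concerns sample points whose labels are almost fair coin tosses. It bounds the fluctuation of the hinge loss by an effective dimension. A clipped empirical process remains, but it is multiplied by a small factor $\delta$, so a crude bound will suffice for it.

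**Proposition 4.1** *Let $y_1,\dots,y_k\in Y$ be independent with means $\mu_i$, where $|\mu_i|\le\delta$ and $0<\delta\le\frac12$. Put $\zeta_i:=y_i-\mu_i$ and $s_i:=\operatorname{sign}\mu_i$. Let $\varphi_1,\dots,\varphi_k$ be vectors in a Hilbert space whose Gram matrix $\Gamma$ satisfies $\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le N$, and let $x\ge1$. For a vector $a$ write*
$$g_i:=s_i+\langle a,\varphi_i\rangle,\qquad v_i:=\hat g_i-s_i.$$
*With probability at least $1-2e^{-x}$, for all $a$ and all $t>0$,*
$$\begin{aligned}\sum_i\big(l(y_i,g_i)-l(y_i,s_i)\big)\ \ge\ &\sum_i|\mu_i||v_i|-t\|a\|^2-\frac t8\sum_i|v_i|-2\delta\Big|\sum_i\zeta_iv_i\Big|\\&-\frac{8N+12x}t-\frac{4N(x+\log2k)}{\delta^2}.\end{aligned}$$

**Proof:** We work in the span of the $\varphi_i$ and put $\delta_0:=\delta^2/(2x+2\log2k)$.

*Reweighting.* This step is a regularized form of the lemma of Cohen et al. [4]. For $w\in(0,1]^k$ let $B$ have columns $w_i\varphi_i$, and put $A:=I+BB^\top$ and $S:=B^\top A^{-1}B$. Then $0\le S\le I$. Since $A$ increases with $w$, we have $\operatorname{tr}S=\operatorname{tr}(I-A^{-1})\le N$.

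Choose $w$ to minimize $\log\det A-\delta_0\sum_i\log w_i^2$. A minimizer exists because the first term is nonnegative and the second tends to infinity if some $w_i\to0$. The derivative with respect to $\log w_i^2$ is $S_{ii}-\delta_0$. Hence $S_{ii}\le\delta_0$ for all $i$, with equality if $w_i<1$. In particular, at most $N/\delta_0$ weights differ from $1$. The weights do not depend on the labels.

*Regression of the noise.* Put $p:=A^{-1}B\zeta$ and $z:=B^\top p=S\zeta$. Then
$$B(\zeta-z)=p,\qquad\|p\|^2+\|z\|^2=\zeta^\top S\zeta.\tag{11}$$
Hoeffding's lemma gives $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$. For such vectors, the inequality of [8] states that
$$\zeta^\top S\zeta\le\operatorname{tr}S+2\sqrt{x\operatorname{tr}S^2}+2\|S\|x$$
with probability at least $1-e^{-x}$. The right-hand side is at most $2N+3x$. Furthermore $\sum_jS_{ij}^2\le S_{ii}\le\delta_0$, so $\max_i|z_i|\le\delta$ with probability at least $1-2ke^{-\delta^2/(2\delta_0)}=1-e^{-x}$. Assume that both events occur.

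*Dual variables.* The numbers
$$\pi_i:=\frac{y_i(\zeta_i-z_i)}{1+2\delta}=\frac{1-y_i(\mu_i+z_i)}{1+2\delta}$$
lie in $[0,1]$. The difference $l(y_i,g_i)-l(y_i,s_i)$ is at least $-y_i\langle a,\varphi_i\rangle$, and it is also at least $-y_iv_i$. We average these bounds with weights $w_i\pi_i$ and $1-w_i\pi_i$. Since $|v_i|\le2$, this gives
$$l(y_i,g_i)-l(y_i,s_i)\ge-w_i\pi_iy_i\langle a,\varphi_i\rangle-(1-\pi_i)y_iv_i-2\cdot\mathbf 1_{w_i<1}.$$
By (11), the first terms sum to $-\langle a,p\rangle/(1+2\delta)$. For the second terms we use
$$(1-\pi_i)y_i=\mu_i+\frac{2\delta\zeta_i+z_i}{1+2\delta},\qquad-\mu_iv_i=|\mu_i||v_i|.$$
The sum over $i$ is therefore at least
$$\sum_i|\mu_i||v_i|-\|a\|\|p\|-\|z\|\|v\|-2\delta\Big|\sum_i\zeta_iv_i\Big|-\frac{2N}{\delta_0}.$$
Finally, $\|v\|^2\le2\sum_i|v_i|$ yields
$$\|a\|\|p\|+\|z\|\|v\|\le t\|a\|^2+\frac t8\sum_i|v_i|+\frac4t\big(\|p\|^2+\|z\|^2\big).\qquad∎$$

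The crude bounds come from VC theory. From now on, $\zeta_i:=y_i-(2\eta(x_i)-1)$ and $h_i:=h(x_i)$.

**Lemma 4.2** *Let $V$ be a linear space of measurable functions of dimension at most $D$, where $D\ge1$. Fix at most $n$ measurable sets $Z_j\subset X$. Let $n\ge3$, $x\ge1$ and $\Lambda\ge C(D\log n+x)$, with a suitable absolute constant $C$. With probability at least $1-e^{-x}$, every measurable $g$ within uniform distance $1/n$ of an element of $V$ satisfies, with $v_i:=\hat g(x_i)-s(x_i)$,*
$$n\mathcal E(g)\le2\sum_ih_i|v_i|+\Lambda,\qquad\Big|\sum_{x_i\in Z_j}\zeta_iv_i\Big|\le\Big(\Lambda\sum_{x_i\in Z_j}|v_i|\Big)^{1/2}+\Lambda\quad\text{for all }j.$$

**Proof:** First let $g\in V$. We have $|\hat g-s|=\int_{-1}^1\mathbf 1_{sg<t}\,dt$ and $h=\int_0^1\mathbf 1_{h>t'}\,dt'$. The sets $\{sg<t\}$ have VC dimension at most $D+1$ [5, Ch. 13]. Thus the sets $E=\{sg<t\}\cap\{h>t'\}$ have at most $M=(2n+1)^{D+2}$ traces on $2n$ points.

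The relative VC inequality [3, Thm. 5.1] says that, with probability at least $1-4Me^{-\Lambda'/4}$, all these sets satisfy
$$nP_X(E)-\#\{i:x_i\in E\}\le\sqrt{\Lambda'nP_X(E)}.$$
This implies $nP_X(E)\le2\#\{i:x_i\in E\}+\Lambda'$. Integration over $t$ and $t'$ gives the first bound.

Next, condition on the inputs. The sets $Z_j\cap\{sg<t\}$ select at most $n(n+1)^{D+1}$ index sets $I$. By Hoeffding's inequality, each violates $|\sum_{i\in I}s(x_i)\zeta_i|\le\sqrt{\Lambda'|I|}$ with probability at most $2e^{-\Lambda'/2}$. Since $v_i=-s(x_i)|v_i|$, integration over $t$ and the Cauchy–Schwarz inequality give the second bound.

In both cases $\Lambda'$ of order $D\log n+x$ suffices. A perturbation of $g$ by $1/n$ changes $n\mathcal E(g)$ and each sum by at most $2$, which is absorbed in $\Lambda$. ∎

## 5 Combining resolution and noise: proof of Theorem 2.3 (i)

We split the sample into layers according to the size of $h$. Proposition 4.1 treats the layers with small $h$, and Lemma 4.2 treats the rest. The exceptional events will have total probability $\preceq e^{-x}$, which is enough after shifting $x$ by a constant.

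Write $N:=m_e^d$, $\ell:=\log n$ and $g:=g_T=f+b$. We may assume $N\le n$ and $x\le n$, since otherwise the assertion is trivial. Then $\bar\sigma^d\le n$, so $\log(c_2n^2/\lambda)\le L_e+C\ell$. Apply Lemma 3.3 with $m=r(\log(c_2n^2/\lambda))$, which is $\preceq\ell m_e$ by (7). By (5) and (8), $\|f-\Pi f\|_\infty\le1/n$. Hence Lemma 4.2 applies to $g$ with $V=\Pi H_\sigma+\mathbb R$ and
$$\Lambda:=CxN\ell^{d+1}.$$

For a set $Z_j$, let $\Delta_j$, $E_j$ and $U_j$ be the sums over $x_i\in Z_j$ of $l(y_i,g(x_i))-l(y_i,s(x_i))$, of $h_i|v_i|$ and of $|v_i|$, respectively. If $h\ge t$ on $Z_j$, where $0<t\le1$, then Lemma 4.2 gives
$$\Delta_j\ge-\sum_{x_i\in Z_j}y_iv_i\ge E_j-\sqrt{\Lambda E_j/t}-\Lambda\ge\frac{E_j}2-\frac{2\Lambda}t.\tag{12}$$

Let $f_0$ be the function of Corollary 3.2. The variable $l(y,f_0)-l(y,s)=y(s-f_0)$ is bounded by $2$ and has mean $\mathcal E(f_0)$. For every $0<t\le1$, its second moment is at most $2\mathcal E(f_0)/t+4P_X(h\le t)$. For fixed $t$, Bernstein's inequality and the optimality of $g$ show that, with probability at least $1-e^{-x}$,
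$$\lambda\|f\|^2+\mathcal R_{l,T}(g)-\mathcal R_{l,T}(s)\le C\Big(m_a^{-\beta}+tP_X(h\le t)+\frac x{nt}\Big).\tag{13}$$

**The case $q=\infty$.** Use the single set $\{h\ge1/C_0\}$, take $t=1/(2C_0)$, and take the smallest $\Lambda$ allowed in Lemma 4.2. Then (12), (13) and the first bound of that lemma yield
$$\mathcal E(g)\preceq m_a^{-\beta}+\frac{r(\log(c_2n^2/\lambda))^d\log n+x}{n}.\tag{14}$$
This proves the assertion with $\kappa=d+1$.

**The case $q<\infty$.** Put
$$\kappa:=\max\Big\{2d+3,\frac{(d+1)(q+2)}2\Big\},\quad\delta:=\tfrac12\ell^{-\frac{d+1}2},\quad t_j:=2^j\Big(\frac Nn\Big)^{\frac1{q+2}},\quad\varepsilon:=\Big(\frac Nn\Big)^\theta.$$
Thus $\varepsilon=t_0^{q+1}$ and $N/t_0=n\varepsilon$. If $t_0>\delta$, then $N\ell^\kappa/n\succeq1$ and there is nothing to prove. Otherwise let $j_*\preceq\ell$ be the last index with $t_j\le\delta$, and define
$$Z_0:=\{h\le t_0\},\qquad Z_j:=\{t_{j-1}<h\le t_j\}\ \ (1\le j\le j_*),\qquad Z_\infty:=\{h>t_{j_*}\}.$$
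Let $n_j$ be the number of inputs in $Z_j$. By (3) and Bernstein's inequality, with probability at least $1-2e^{-x}$ we have for all $j\le j_*$
$$n_j\le2n(C_0t_j)^q+2(x+j)\preceq x\,2^{j(q+1)}nt_0^q.\tag{15}$$
Here we used $nt_0^q\ge1$. We now condition on inputs that satisfy (15).

Fix $j\le j_*$ with $n_j>0$. Put $\nu_j:=2^{-j-1}n\lambda/t_j$ and $M:=2+\lambda^{-1/2}$. In $H_\sigma\oplus\mathbb R^2$ consider
$$\varphi_i:=\big(\nu_j^{-1/2}k(x_i,\cdot),\,M,\,Ms(x_i)\big)\quad(x_i\in Z_j),\qquad a:=\big(\nu_j^{1/2}f,\,b/M,\,-1/M\big).$$
Then $\langle a,\varphi_i\rangle=g(x_i)-s(x_i)$, and by (5),
$$t_j\|a\|^2\le2^{-j-1}n\lambda\|f\|^2+1.$$

We next bound the effective dimension. Since $\varepsilon/\lambda=(m_e/\bar\sigma)^{d\theta}\bar\sigma^de^{L_e}\le Ne^{L_e}$, inequality (15) gives
$$n_j/\nu_j\preceq x\,2^{j(q+3)}Ne^{L_e}.$$
Apply Lemma 3.3 with $m=r(L_e+j(q+3)+\log x)$. It splits the Gram matrix $\Gamma$ of the $\varphi_i$ into two positive semidefinite matrices. The first has rank at most $c_2m^d+2$. The second has trace at most $c_2e^{-\psi(m)}n_j/\nu_j\preceq N$. By Weyl's inequalities, $\operatorname{tr}\Gamma(I+\Gamma)^{-1}$ is at most this rank plus this trace. Therefore (7) yields
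$$\operatorname{tr}\Gamma(I+\Gamma)^{-1}\preceq(1+j+\log x)^dN\preceq N\min\{x(1+j)^d,\ell^d\}.$$

Now use Proposition 4.1 with $t=t_j$ and with $x+j$ in place of $x$. By Lemma 4.2,
$$2\delta\Big|\sum_{x_i\in Z_j}\zeta_iv_i\Big|\le\frac{t_jU_j}8+\frac{8\delta^2\Lambda}{t_j}+\Lambda,$$
and $\delta^2\Lambda\preceq xN$ by the choice of $\delta$. We obtain
$$\Delta_j+2^{-j-1}n\lambda\|f\|^2\ge E_j-\frac{t_jU_j}4-Cx(1+j)^d2^{-j}n\varepsilon-CxN\ell^{2d+2}.$$
For $j\ge1$ we have $t_jU_j/4\le E_j/2$. For $j=0$, (15) gives $t_0U_0\le2t_0n_0\preceq xn\varepsilon$. On $Z_\infty$ we use (12) with $t=\delta/2$. Summing over all layers gives
$$\frac1{2n}\sum_ih_i|v_i|\le\lambda\|f\|^2+\mathcal R_{l,T}(g)-\mathcal R_{l,T}(s)+Cx\Big(\varepsilon+\frac{N\ell^{2d+3}}n\Big).$$
Together with (13) for $t=t_0$ and the first bound of Lemma 4.2, this shows
$$\mathcal E(g)\preceq m_a^{-\beta}+x\varepsilon+xN\ell^\kappa/n.$$
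The excess risk is at most $\min\{1,\mathcal E(g)\}$, so the proof is complete. ∎

## 6 Lower bounds: proof of Theorem 2.3 (ii)

All examples in this section come from one family. For an integer $m\ge1$ let $K:=m^d$, and let $a_1,\dots,a_K$ be the points of the grid $(2\sqrt d\,m)^{-1}\{0,\dots,m-1\}^d$. Let $a_0$ be a unit vector. Given $p,h_0\in(0,1]$ and $\omega\in Y^K$, place mass $p/K$ at each grid point and mass $1-p$ at $a_0$. Set
$$2\eta(a_j)-1=h_0\omega_j\quad(j\ge1),\qquad\eta(a_0)=1,$$
and extend $\eta$ to be constant on the Voronoi cells.

Then $\tau_{a_j}\ge1/(4\sqrt d\,m)$ for $j\ge1$, and $\tau_{a_0}\ge1/4$. Since $e^{-\tau^2/t}\le c_\beta t^{\beta/2}\tau^{-\beta}$, condition (4) holds for $C_0\ge C(\alpha,d)$ whenever $ph_0\le m^{-\beta}$. It also holds when all $\omega_j=1$. Condition (3) holds if $h_0=1$. For $K\le n$ it also holds with
$$\rho:=(K/n)^{1/(q+2)},\qquad h_0:=\rho/2,\qquad p:=K/(2n\rho^2),\tag{16}$$
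where $\rho=1$ for $q=\infty$. In this case $ph_0=\frac14(K/n)^\theta$.

Under (16), let $P_j$ arise from $P$ by setting $\eta(a_j)=\frac12$. The second moment of $dP_j^n/dP^n$ under $P^n$ equals
$$\Big(1+\frac{ph_0^2}{K(1-h_0^2)}\Big)^n\le e^{1/6}<2.$$
By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$P^n(E)\ge\tfrac12P_j^n(E)^2.\tag{17}$$

We abbreviate $W:=W_n(\sigma,\lambda)$ and begin with the usual argument of Assouad type (cf. [1]).

**Proposition 6.1** *Every classifier has worst-case expected excess risk $\succeq\varepsilon_n$ over $\mathcal P$. In particular, $W\succeq\varepsilon_n$.*

**Proof:** Use (16) with $m=\lfloor m_n\rfloor$. Then $K\le n$ and $ph_0\le m^{-\beta}$, so every $\omega$ gives a member of $\mathcal P$. Two sign vectors that differ only at $j$ have the same $P_j$. By (17), their probabilities of a wrong prediction at $a_j$ sum to at least $1/4$. Averaging over $\omega$ gives expected excess risk at least $ph_0/8\succeq\varepsilon_n$. ∎

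### 6.1 Insufficient resolution

A function of small norm can still have a complicated sign pattern. We show that it must then be close to zero at most points, and that this contradicts the optimality of the SVM solution.

**Proposition 6.2** *For admissible $(\sigma,\lambda)$ we have $W\succeq m_a^{-\beta}$.*

**Proof:** Define the constants
$$B:=(1+2\sqrt{\pi d})^d,\qquad\xi:=\frac1{12B+4},\qquad\vartheta:=\frac\xi3,\qquad\xi':=\frac{\vartheta^2}3.$$
Let $m:=\lceil Am_a\rceil$, where the constant $A\ge1$ is chosen in Step 2. Put
$$h_0:=1,\qquad p:=m^{-\beta},\qquad t:=\min\Big\{\frac12,\frac p{8\lambda\bar\sigma^d}\Big\}.$$
By (9), $t\ge cA^{-\beta}$ with $c$ independent of $A$.

If $K/(np)>\xi^2/4$, then $m_a^{-\beta}\le C_An^{-\beta/(d+\beta)}\le C_A\varepsilon_n$, and Proposition 6.1 suffices. Otherwise let $T_j$ be the empirical frequency of $a_j$. Since $\mathbb E|T_j-p/K|\le\sqrt{p/(Kn)}$, with probability at least $1/2$ we have
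$$\sum_{j=1}^K|T_j-p/K|\le\xi p.\tag{18}$$
On this event, comparison with $k(a_0,\cdot)$ shows that $g=g_T=f+b$ satisfies
$$\|f\|^2\le1+4p/\lambda\le5\bar\sigma^de^{L_a}.$$
We shall choose $\omega$ so that (18) forces more than $\xi'K$ misclassified grid points. This gives $W\ge\xi'p/2\succeq m_a^{-\beta}$.

*Step 1: reduction to a subspace.* Define $u>0$ by $5c_2e^{-u}=\xi't^2/4$, so that $u\preceq1+\log A$. Take $\Pi$ from Lemma 3.3 at resolution $r(L_a+u)$. Equip $\mathbb R^K$ with the norm $(K^{-1}\sum_j w_j^2)^{1/2}$. The operator $f\mapsto((f-\Pi f)(a_j))_j$ has squared Hilbert–Schmidt norm at most $c_2e^{-L_a-u}$. After its first $\lceil\bar\sigma^d\rceil$ singular directions are removed, its squared operator norm is at most $c_2e^{-L_a-u}\bar\sigma^{-d}$.

Hence there is a subspace $V\subset\mathbb R^K$, containing the constants and independent of $\omega$ and $T$, such that on the event (18)
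$$g(a_j)=v_j+w_j,\qquad v\in V,\qquad K^{-1}\sum_jw_j^2\le\xi't^2/4.$$
Thus at most $\xi'K$ indices have $|w_j|\ge t/2$. We call these indices exceptional. By (7), the dimension $D$ of $V$ satisfies $D/K\preceq((1+\log A)/A)^d$.

*Step 2: choice of labels.* For $D\le K$, Sauer's lemma shows that there are at most $(eK/D)^D$ sets $I=\{j:v_j>t/2\}$ with $v\in V$. The full index set is one of them. Fix $A$ so large that $2(eK/D)^De^{-2\xi'^2K}<1$. Draw the $\omega_j$ independently, with $\omega_j=-1$ having probability $\vartheta$. By Hoeffding's inequality, some realization satisfies
$$\big|\#\{j\in I:\omega_j=-1\}-\vartheta|I|\big|\le\xi'K\quad\text{for all these }I.\tag{19}$$
Fix this $\omega$.

Suppose that (18) holds and that at most $\xi'K$ grid points are misclassified. Let $I$ be the set belonging to the vector $v$ of Step 1. Every $j\in I$ with $\omega_j=-1$ is exceptional or misclassified. Hence (19) gives $|I|\le3\xi'K/\vartheta=\vartheta K$. Put
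$$S:=\{j:\omega_j=1,\ g(a_j)\le t\}.$$
An index outside $S$ has a negative label, lies in $I$, or is exceptional. Therefore $|S^c|\le(2\vartheta+2\xi')K\le\xi K$.

*Step 3: a descent direction.* For $j\in S$ the hinge loss at $a_j$ has slope $-1$, and at $a_0$ it is nonincreasing. For the SVM with offset, the right derivative of the objective in $b$ is thus at most
$$-\sum_{j\in S}T_j+\sum_{j\in S^c}T_j\le-p(1-3\xi)<0,$$
a contradiction.

For the SVM without offset, consider the direction $\phi:=(\bar\sigma^d/K)\sum_{i\in S}k(a_i,\cdot)\ge0$. Each row sum of the matrix $(\bar\sigma^d/K)(k(a_i,a_j))_{i,j\ge1}$ is a product of $d$ factors of the form
$$\frac{\bar\sigma}m\sum_{j=0}^{m-1}\exp\Big(-\frac{\sigma^2(j-j_0)^2}{4dm^2}\Big),\qquad0\le j_0<m.$$
At least $m/\bar\sigma$ indices satisfy $|j-j_0|\le m/\bar\sigma$, so such a factor is at least $e^{-1/(4d)}$. It is at most $1+2\sqrt{\pi d}$: this is trivial for $\sigma\le1$, and otherwise follows by comparison with an integral, since $m\ge\sigma$. The row sums therefore lie in $[3/4,B]$. Consequently
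$$\phi(a_j)\le B,\qquad\sum_{j=1}^K\phi(a_j)\ge\tfrac34(1-\xi)K,\qquad\langle f,\phi\rangle\le\bar\sigma^dt.$$
By (18), the right derivative of the objective in direction $\phi$ is at most
$$2\lambda\bar\sigma^dt-\sum_{j\in S}T_j\phi(a_j)+\sum_{j\in S^c}T_j\phi(a_j)\le\frac p4-p\Big(\frac34(1-\xi)-3\xi B\Big)\le-\frac p4.$$
This is again a contradiction. ∎

### 6.2 Excessive resolution

If the SVM can afford every sign pattern on a grid, it follows the empirical majority at most grid points, even when the Bayes rule is constant. To use this we need an interpolation bound. There is $c_3\ge1$ such that arbitrary values in $[-1,1]$ at $a_0,\dots,a_K$ are attained by some $f_0\in H_\sigma$ with
$$\|f_0\|^2\le c_3\bar\sigma^de^{c_3\psi(m)}.\tag{20}$$
Indeed, extend the values to be constant on the Voronoi cells, and apply Lemma 3.1 at resolution $Cm$ with $t=1/(4\sqrt d\,m)$. For large $C$ this reproduces the values up to an error $1/2$. Repeat the construction on the rescaled residuals and sum the resulting geometric series. Together with (7), this gives (20).

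**Proposition 6.3** *For admissible $(\sigma,\lambda)$ we have $W\succeq\min\{1,m_e^d/n\}^\theta$.*

**Proof:** Define $L$ by $\lambda\bar\sigma^de^L=\min\{1,\bar\sigma^d/n\}^\theta$. The asserted lower bound equals
$$\Psi:=\min\{1,r(L)^d/n\}^\theta.$$
Let $L_0$ be a large constant. If $L\le L_0$, then $r(L)\preceq\bar\sigma$, so (9) and Proposition 6.2 give $\Psi\preceq\lambda\bar\sigma^d\preceq W$.

Let $L>L_0$ and $m':=r(L/(2c_3))\ge r(L)/(2c_3)$. If $m'=1$, then $\Psi\preceq n^{-\theta}\le\varepsilon_n\preceq W$. Otherwise use (16) with $m:=\lfloor\min\{m',n^{1/d}\}\rfloor$ and all $\omega_j=1$. Then $(K/n)^\theta\succeq\Psi\ge\lambda\bar\sigma^de^L$. By (8), the interpolants in (20) satisfy
$$\lambda\|f_0\|^2\le Ce^{-L_0/2}(K/n)^\theta,\tag{21}$$
with $C$ independent of $L_0$.

Let $S_j$ be the sum of the labels observed at $a_j$, and put $\nu:=np/K\ge1/2$. Under $P_j^n$, for $j\ge1$, the variable $S_j$ is symmetric with $\mathbb ES_j^2=\nu$ and $\mathbb ES_j^4\le\nu+3\nu^2\le5\nu^2$. The Paley–Zygmund inequality gives $P_j^n(S_j\le-\sqrt\nu/2)\ge1/20$. By (17),
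$$P^n(S_j\le-\sqrt\nu/2)\ge1/800.$$

Let $f_0$ interpolate the values $\operatorname{sign}S_j$, $0\le j\le K$. Since $g=g_T$ is optimal and clipping does not increase the hinge loss,
$$n\lambda\|f_0\|^2\ge\sum_{j=0}^K\big(|S_j|-S_j\hat g(a_j)\big)\ge\frac{\sqrt\nu}2\,\#\{j:S_j\le-\sqrt\nu/2,\ g(a_j)\ge0\}.$$
Now $K\sqrt\nu/n=(K/n)^\theta/\sqrt2$. For $L_0$ large, (21) therefore bounds the last count by $K/1600$. Thus at least $K/1600$ grid points are misclassified in expectation, and $W\ge ph_0/1600\succeq\Psi$. ∎

Propositions 6.2 and 6.3 prove Theorem 2.3 (ii). The last sentence of that theorem follows by integrating the tail bound in (i), since under its hypothesis $m_e^d(\log n)^\kappa/n\le(m_e^d/n)^\theta\le\Phi$.

## 7 Choosing the parameters: proofs of the remaining results

**Proof of Theorem 2.4:** Since $q<\infty$, we have $m_n^d(\log n)^\kappa/n\preceq\varepsilon_n$. Theorem 2.3 thus shows that $W_n\preceq\varepsilon_n$ if and only if
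$$m_a\succeq m_n\quad\text{and}\quad m_e\preceq m_n.\tag{22}$$
Put $u:=m_n/\bar\sigma_n$. Every resolution is at least $\bar\sigma_n$, so both (22) and $m(\varepsilon_n)\sim m_n$ imply $u\succeq1$. Assume this.

The levels defining $m_a$ and $m_e$ are $\varepsilon_nu^\beta$ and $\varepsilon_nu^{-d\theta}$. By (7),
$$|m_a-m(\varepsilon_n)|+|m_e-m(\varepsilon_n)|\preceq m_n\,\frac{1+|\log u|}u.$$
The right-hand side is always $\preceq m_n$, and it is an arbitrarily small multiple of $m_n$ when $u$ is large. When $u$ is bounded, all three resolutions are at least $\bar\sigma_n\succeq m_n$. Hence an upper or lower bound of order $m_n$ for one of them implies the same for the other two. This proves the characterization.

The choice (6) is admissible and has $u\ge1$ and $m(\varepsilon_n)=m_n$. So (22) holds with constants independent of the widths, and the tail bound follows from Theorem 2.3 (i). Proposition 6.1 then identifies the minimax rate. ∎

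**Proof of Corollary 2.6:** Comparing (1) and (2) gives $n^{-\gamma}\ge\varepsilon_n$, with equal exponents only for $q=0$. Hence $1\le\sigma_n\le m_n$, $L_a=0$ and $L_e\le0$. It follows that $m_a=m_e=\sigma_n$ and $\Phi\sim\sigma_n^{-\beta}=n^{-\gamma}$. Since $\gamma<\alpha/(\alpha+1)$, the remainder $\sigma_n^d(\log n)^\kappa/n$ is of smaller order, also for $q=\infty$. ∎

**Proof of Theorem 2.7:** (i) For every $\alpha$, the pair $(\sigma,\lambda_n)$ is admissible for large $n$, and $m_a\sim m_e\sim n^{\varepsilon/(2d)}/\log n$. Apply Theorem 2.3 (i) with $\alpha>2/\varepsilon$.

(ii) Let $a$ be the first coordinate vector. Give the point $a/j$ the deterministic label $(-1)^{j+1}$. Give it mass $9/10$ for $j=1$ and mass proportional to $e^{-\sqrt j}$ for $j\ge2$. Let $\eta$ be constant on the disjoint balls around these points of radii $1/(2j(j+1))$. Since $\sum_j j^{2\beta}e^{-\sqrt j}<\infty$ for every $\beta$, the geometric noise exponent is $\infty$.

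For large $n$, with probability at least $1/2$ the point $a$ carries at least $4/5$ of the sample. Comparison with $k(a,\cdot)$ then gives $\mathcal R_{l,T}(g_T)\le\lambda_n+2/5\le1/2$. Hence $F(t):=g_T(ta)$ satisfies $\max_{[0,1]}|F|\ge1/2$. By (5), (10) and the Cauchy–Schwarz inequality, $F$ extends to an entire function with $|F(z)|\le C_\sigma\lambda_n^{-1/2}$ for $|z|=3$.

Suppose that the first $2K$ atoms are classified correctly. Then $F$ has $K$ distinct zeros $t_1,\dots,t_K$ in $[0,1]$. The maximum principle for $F(z)/\prod_i(z-t_i)$ gives
$$1/2\le C_\sigma\lambda_n^{-1/2}2^{-K}.$$
Therefore some atom with index $j\le C'_\sigma\log(1/\lambda_n)$ is misclassified. Its mass gives the asserted bound. ∎

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

[2] I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. *J. Mach. Learn. Res.*, 23, 2022. arXiv:1905.01502.

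[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *Proc. ITCS*, 2015. arXiv:1408.5099.

[5] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49:3153–3180, 2021.

[7] S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[8] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52), 2012.

[9] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity*, 27:489–499, 2011.

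[10] H. Lin and M. Reimherr. Fixed-Gaussian spectral algorithms: minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870, 2025.

[11] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

[12] C. Scovel and I. Steinwart. Fast rates for support vector machines. Preprint, Los Alamos National Laboratory, 2003.

[13] S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 1:17–41, 2003.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

[16] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 35:575–607, 2007.

[17] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166, 2004.

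[18] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 37:2655–2675, 2009.

[19] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[20] Q. Wu and D.-X. Zhou. Analysis of support vector machine classification. Technical report, City University of Hong Kong, 2003.

[21] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32:56–85, 2004.
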